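# Price of Irrevocability for Non-atomic Congestion Games with Stochastic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic-demand model of Wang, Doan and Chen, the system optimum uses fixed route choice probabilities, because traffic must be assigned before the total demand is known. A coordinator who counts the arrivals can do much better. We determine how close such a coordinator can come to the optimum in hindsight, in networks with one origin-destination pair and polynomial link costs of degree at most $m$ with nonnegative coefficients. For every positive demand with a finite $(m+1)$-th moment, the worst cost ratio over networks is characterized exactly by a one-dimensional inequality. We deduce that (a) for affine costs, the worst ratio over distributions lies between $1.12$ and $1+\mathrm e^{-2}<1.136$; (b) as $m\to\infty$, it is $(1+o(1))\,2^{m+1}/(\mathrm e m)$; and (c) the ratio is $\mathrm e^{m/\mathrm e+o(m)}$ for each fixed log-normal demand, and $\rho_0^{m+o(m)}$ with $\rho_0\approx1.14$ for each fixed normal demand conditioned to be positive. The lower bounds hold even if the coordinator knows the distribution. The upper bounds in (a) and (b) do not need this knowledge.

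## 1. Introduction

The price of anarchy (PoA) compares selfish routing with the best that a coordinator can achieve. For deterministic demands, it is $4/3$ with affine link costs (Roughgarden and Tardos, 2002) and $\Theta(m/\ln m)$ with polynomial costs of degree $m$ (Roughgarden, 2003). When demand is random, what a coordinator can achieve depends on what it is allowed to observe.

Wang et al. (2013) bounded the PoA for stochastic demands against a system optimum, the SO-SD, in which all travelers of an origin-destination (O-D) pair receive the same route choice probabilities. They motivate this benchmark in their Section 2.3: demand builds up during the period, and each arrival needs a route before the total is known. This argument excludes hindsight, but it does not force the probabilities to stay fixed, since the coordinator can count the traffic already served. We ask how far their benchmark can be improved in this way.

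Other studies of random demand use different information structures. Correa et al. (2019) recovered the deterministic PoA bounds for Bayesian equilibria. Cominetti et al. (2019) studied atomic games with a planner who knows either none or all of the realized participation.

The closest work is on online routing with adversarial requests. Harks et al. (2009) showed that a greedy algorithm is $4K^2/(1+K)^2$-competitive for $K$ commodities with affine prices, and optimal on parallel links. Harks et al. (2007) obtained the greedy ratio $(m+1)^{m+1}$ for degree $m$, together with lower bounds, in a multi-commodity model with time windows. In resource allocation with hard budgets, Balseiro et al. (2023) showed that an unknown horizon costs a roughly logarithmic factor. These results do not determine the best possible ratio for one O-D pair in a general network, or for a given demand distribution.

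We call the ratio between the expected costs of the best counting coordinator and of the hindsight optimum the *price of irrevocability* (PoI). For one O-D pair and polynomial costs with nonnegative coefficients, we characterize its worst value for each positive demand with a finite $(m+1)$-th moment. A simple look-ahead rule guarantees this value, and a family of ladder networks shows that no rule guarantees less. The worst value over distributions is asymptotic to $2^{m+1}/(\mathrm e m)$. The growth remains exponential for the normal distributions treated by Wang et al., conditioned to be positive, and for the log-normal distributions that they proposed for further study.

Section 2 defines sequential coordination and compares it with the SO-SD. Section 3 proves the characterization and evaluates it in three settings. Section 4 relates the results to the PoA, and Section 5 concludes.

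## 2. Model with sequential coordination

### 2.1. The route choice model

Let $G$ be a directed network with one O-D pair, and let $\Omega$ be the set of probability vectors on its paths. Each link cost $c_e$ belongs to the set $\mathcal C_m$ of polynomials with nonnegative coefficients and degree at most $m\ge1$. We assume that no path has identically zero cost. Throughout, $q=m+1$, and we use the following notation.

- $D$: the demand, a positive random variable with mean $d$ and $\mathbb E[D^q]<\infty$;
- $\theta^{(j)}$: the normalized moment $\mathbb E[D^j]/d^j$;
- $C(\mathbf f)$: the total cost $\sum_e f_ec_e(f_e)$ of a path flow $\mathbf f$ with link flows $f_e$;
- $C^*(x)$: the optimal cost $\min_{\mathbf p\in\Omega}C(x\mathbf p)$ for a known demand $x$;
- $\mathbf p^*(x)$: the minimizer of least Euclidean norm, which is measurable in $x$.

Both $C$ and $C^*$ are convex. The expected costs of the SO-SD and of the hindsight optimum are
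$$T_{\rm SO}=\min_{\mathbf p\in\Omega}\mathbb E[C(D\mathbf p)],\qquad T_{\rm hind}=\mathbb E[C^*(D)].$$

### 2.2. Sequential optimum under stochastic demand

The coordinator knows the network, the costs and the distribution of $D$. When an amount $y$ of traffic has been served and more arrives, it learns only that $D>y$. Assignments cannot be revoked.

**Definition 1 (Sequential optimum).** A *sequential strategy* is a measurable map $y\mapsto\mathbf p(y)\in\Omega$. Its flow at demand $x$ is $\mathbf f(x)=\int_0^x\mathbf p(y)\,dy$. We write $T_{\rm seq}$ for the infimum of $\mathbb E[C(\mathbf f(D))]$ over all such strategies.

By convexity, choosing a strategy at random does not help. Clearly $T_{\rm hind}\le T_{\rm seq}\le T_{\rm SO}$, and the second gap can be large.

**Proposition 1.** *We have $T_{\rm SO}\le\theta^{(q)}T_{\rm hind}$. For every $\vartheta>1$, there is a sequence of two-link instances along which both $\theta^{(q)}$ and $T_{\rm SO}/T_{\rm seq}$ tend to $\vartheta$.*

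*Proof.* Since $\theta^{(j)}$ is nondecreasing in $j$, the vector $\mathbf p^*(d)$ has expected cost at most $\theta^{(q)}C^*(d)$. Jensen's inequality gives $C^*(d)\le T_{\rm hind}$.

Now take parallel links with costs $x^m$ and $q\vartheta$. Let $D=K$ with probability $\varepsilon=(\vartheta-1)K^{-q}$, and $D=1$ otherwise. As $K\to\infty$, we have $d\to1$ and $\mathbb E[D^q]=\vartheta-\varepsilon\to\vartheta$. The SO-SD uses only the first link and costs $\mathbb E[D^q]$. Sending the first unit to the first link and the rest to the second costs $1+q\vartheta\varepsilon(K-1)\to1$. ∎

**Example 1.** Take parallel links with costs $d$ and $x$, and a demand $D\ge d/2$ with coefficient of variation $\theta>0$. At the user equilibrium of Wang et al., all traffic takes the second link, at expected cost $(1+\theta^2)d^2$. Sending only the first $d/2$ units there costs $3d^2/4$. The ratio $\frac43(1+\theta^2)$ exceeds $4(1+\theta^2)^2/(3+4\theta^2)$, the bound of their Theorem 7 for one O-D pair. That bound therefore does not extend to the sequential benchmark.

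## 3. Price of irrevocability

Define
$$\gamma_m(D)=\sup\frac{T_{\rm seq}}{T_{\rm hind}},\qquad \gamma_m=\sup_D\gamma_m(D),$$
where the first supremum is over all networks with one O-D pair and costs in $\mathcal C_m$. Rescaling $D$ does not change $\gamma_m(D)$.

### 3.1. A characterization for each demand distribution

We first summarize a route choice by two numbers. A vector $\mathbf p\in\Omega$ *supports* a pair $(v,b)\in\mathbb R_+^2$ if
$$C(s\mathbf p)\le(vs)^q+bs\qquad\forall\,s\ge0.$$
A pair is *available* if some vector supports it.

**Lemma 2.** *(a) For every $x>0$, the vector $\mathbf p^*(x)$ supports a pair $(v^*(x),b^*(x))$ such that $(xv^*(x))^q+xb^*(x)=C^*(x)$. The function $v^*$ is nonincreasing and $b^*$ is nondecreasing.*

*(b) If $\mathbf p(y)$ supports $(u(y),\beta(y))$ for all $y$, with $u$ and $\beta$ measurable, then*
$$C(\mathbf f(x))\le\Big(\int_0^xu(y)\,dy\Big)^q+\int_0^x\beta(y)\,dy.$$

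*Proof.* (a) Write $C(s\mathbf p^*(x))=\sum_{j=1}^q\alpha_j(s/x)^j$ with $\alpha_j\ge0$. Apply to each term the weighted AM–GM inequality
$$z^j\le\frac{j-1}{m}z^q+\frac{q-j}{m}z,$$
which is an equality at $z=1$. This gives the required pair.

Every available pair satisfies $(xv)^q+xb\ge C^*(x)$. Hence $(v^*(x),b^*(x))$ minimizes $v^qx^m+b$ over the available pairs. For $x<x'$, adding the two optimality inequalities gives $v^*(x)\ge v^*(x')$. The inequality at $x$ then gives $b^*(x)\le b^*(x')$.

(b) We may assume $\int_0^xu<\infty$. Replacing $u$ by $u+\varepsilon$ and letting $\varepsilon\to0$, we may also assume $u>0$. Let $w=u/\int_0^xu$. By Jensen's inequality,
$$C(\mathbf f(x))\le\int_0^xw\,C(\mathbf p/w)\le\int_0^x\big(w\,(u/w)^q+\beta\big),$$
which is the claimed bound. ∎

Conversely, any finite list of pairs can be made available in a network that offers essentially nothing better. The construction is a relative of the Braess graphs of Roughgarden (2006).

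**Lemma 3.** *Let $v_k>0$ and $b_k\ge0$ for $k=1,\dots,n$, let $\phi(\tau)=\min_k(b_k+\tau v_k)$, and let $0<\varepsilon<1$. There is an acyclic network, in which every cost is a constant or a multiple of $x^m$, with the following properties.*

*(i) Every pair $(v_k,b_k)$ is available.*

*(ii) There are nonnegative linear functions $U$ and $B$ of the path flow such that $C(\mathbf f)\ge U(\mathbf f)^q+B(\mathbf f)$ and*
$$B(\mathbf p)+\tau U(\mathbf p)\ge(1-\varepsilon)^2\phi(\tau)\qquad\forall\,\mathbf p\in\Omega,\ \tau\ge0.$$

*Proof.* Choose $w\ge\max_kv_k/\varepsilon$ and put $\ell_k=\lceil w/v_k\rceil$, so that $(1-\varepsilon)v_k\le w/\ell_k\le v_k$. Let $L=\max_k\ell_k$, and let $N\ge2L/\varepsilon$ be a common multiple of the $\ell_k$. The network consists of:

- node-disjoint links $e_1,\dots,e_N$, each with cost $w^qx^m/N$;
- for each $k$ and each $i\le N-\ell_k$, a *skip link* of length $\ell_k$ from the head of $e_i$ to the tail of $e_{i+\ell_k}$, with constant cost $b_k\ell_k/N$;
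- zero-cost links from the origin to the tails of $e_1,\dots,e_L$, and from the heads of $e_{N-L+1},\dots,e_N$ to the destination.

Let $U(\mathbf f)=(w/N)\sum_if_{e_i}$, and let $B(\mathbf f)$ be the total cost on the skip links. Then
$$C(\mathbf f)=\frac1N\sum_i(wf_{e_i})^q+B(\mathbf f)\ge U(\mathbf f)^q+B(\mathbf f).$$

For (i), mix uniformly the $\ell_k$ paths that use the skip links of type $k$ to visit $e_i,e_{i+\ell_k},\dots,e_{i+N-\ell_k}$, for $1\le i\le\ell_k$. Each $e_j$ carries the fraction $1/\ell_k$ of the traffic, and $B\le b_k$.

For (ii), it suffices to consider a single path. Its skip links have total length at least $N-2L\ge(1-\varepsilon)N$. A skip link of type $k$, together with the link that follows it, contributes
$$\frac{b_k\ell_k+\tau w}{N}\ge(1-\varepsilon)\,\phi(\tau)\,\frac{\ell_k}{N}$$
to $B+\tau U$. Summing along the path proves (ii). ∎

Our coordinator will route the traveler at position $y$ as if the demand were known to be some $\psi(y)\ge y$. Let $\bar x\le\infty$ be the essential supremum of $D$, and put
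$$H(x)=\mathbb E[D\,\mathbf 1_{D\ge x}],\qquad I(y)=\mathbb E[(D-y)^+].$$

**Definition 2.** For $\lambda>1$ and $0\le y<\bar x$, let
$$\psi(y)=\psi_\lambda(y)=\max\{x>0:\lambda H(x)\ge I(y)\}.$$
The number $\lambda$ is *admissible* for $D$ if every nonincreasing $v:(0,\infty)\to[0,\infty)$ satisfies
$$\mathbb E\Big[\Big(\int_0^Dv(\psi(y))\,dy\Big)^q\Big]\le\lambda\,\mathbb E\big[(Dv(D))^q\big].\tag{1}$$

The maximum exists because $H$ is left-continuous and falls from $d$ to $0$. The function $\psi$ is nondecreasing, and $\psi(y)\ge y$ because $H\ge I$. Condition (1) is a Hardy-type inequality for monotone functions, akin to those of Ariño and Muckenhoupt (1990).

The measure $\mathbb P(D>y)\,dy$ has the continuous tail $I$. It therefore gives mass $\min\{d,\lambda H(x)\}$ to the set $\{\psi\ge x\}=\{I\le\lambda H(x)\}$. Integrating over level sets shows that every nondecreasing $b\ge0$ satisfies
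$$\mathbb E\Big[\int_0^Db(\psi(y))\,dy\Big]\le\lambda\,\mathbb E[Db(D)].\tag{2}$$
Equality holds if $b$ vanishes on $(0,\psi(0)]$, since $\lambda H(x)<d$ for $x>\psi(0)$.

**Theorem 4.** *Let $\lambda>1$. If $\lambda$ is admissible for $D$, then the strategy $\mathbf p(y)=\mathbf p^*(\psi_\lambda(y))$ has expected cost at most $\lambda T_{\rm hind}$ in every network with one O-D pair and costs in $\mathcal C_m$. Otherwise, $T_{\rm seq}>\lambda T_{\rm hind}$ in one of the networks of Lemma 3. Hence*
$$\gamma_m(D)=\inf\{\lambda>1:\lambda\text{ is admissible for }D\}.$$

*Proof.* The first statement follows from Lemma 2, on applying (1) to $v^*$ and (2) to $b^*$.

Suppose that (1) fails for some $v$. We modify $v$ in three steps, each of which preserves the failure.

1. Replace $v$ by $\min\{v,v(\psi(0))\}$. The left side is unchanged and the right side does not increase.
2. Round $v$ up to positive multiples of a small $\delta>0$. The left side does not decrease, and the right side changes arbitrarily little because $\mathbb E[D^q]<\infty$.
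3. Replace $v$ by its maximum with the essential infimum of $v(D)$. The right side is unchanged.

Now $v$ takes finitely many values $v_1>\dots>v_n>0$, equals $v_1$ on $(0,\psi(0)]$, and satisfies $\mathbb P(v(D)=v_n)>0$. Put
$$u=v\circ\psi,\qquad Z(x)=\int_0^xu,\qquad\tau(y)=q\,\mathbb E[Z(D)^m\mid D>y].$$
The function $\tau$ is finite and nondecreasing on $[0,\bar x)$. Some $x$ has $v(x)=v_n$ and $H(x)>0$, and $I(y)\to0$ as $y\uparrow\bar x$. Thus $u=v_n$ near $\bar x$, and $y_k=\sup\{y:u(y)\ge v_k\}$ is less than $\bar x$ for $k<n$. Define
$$b_1=0,\qquad b_{k+1}=b_k+\tau(y_k)(v_k-v_{k+1}),$$
and let $b(x)=b_k$ whenever $v(x)=v_k$. Observe that
$$\big(b_{j+1}+\tau(y)v_{j+1}\big)-\big(b_j+\tau(y)v_j\big)=\big(\tau(y_j)-\tau(y)\big)(v_j-v_{j+1}).$$
If $u(y)=v_k$, this difference is nonpositive for $j<k$ and nonnegative for $j\ge k$. Therefore
$$\phi(\tau(y))=b(\psi(y))+\tau(y)u(y).\tag{3}$$

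Take the network of Lemma 3 for these pairs, and any sequential strategy. By convexity, $U^q\ge qZ^mU-mZ^q$. Using Fubini's theorem, Lemma 3(ii), equation (3) and the equality case of (2), we obtain
$$
\begin{aligned}
\mathbb E[C(\mathbf f(D))]&\ge\int_0^{\bar x}\mathbb P(D>y)\big[B(\mathbf p(y))+\tau(y)U(\mathbf p(y))\big]dy-m\,\mathbb E[Z(D)^q]\\
&\ge(1-\varepsilon)^2\big(\lambda\,\mathbb E[Db(D)]+q\,\mathbb E[Z(D)^q]\big)-m\,\mathbb E[Z(D)^q].
\end{aligned}
$$
As $\varepsilon\to0$, the last line tends to $\lambda\mathbb E[Db(D)]+\mathbb E[Z(D)^q]$. Since (1) fails, this limit strictly exceeds $\lambda\,\mathbb E[Db(D)+(Dv(D))^q]$. By Lemma 3(i), the latter is at least $\lambda T_{\rm hind}$ for every $\varepsilon$. ∎

For worst-case lower bounds, we use geometrically spaced demands, as is common in online problems (see Chrobak and Kenyon-Mathieu, 2006).

**Lemma 5.** *Let $\lambda>1$ and $a,r\in(0,1)$, with $h=r^m/a<1$. Put $\omega=(1-\lambda h)(1-r^q)/(1-h)$. If $\omega\ge ar$ and*
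$$\Big(a+\frac{(1-a)\,\omega}{1-r}\Big)^q>\lambda,\tag{4}$$
*then $\gamma_m(D)>\lambda$ for some finitely supported $D$.*

*Proof.* Let $g=r^q$ and $K=1/(ar)$, so that $gK=h$. Let $D$ take the value $x_k=K^k$ with probability $(1-g)g^k$ for $0\le k<n$, and the value $x_n=K^n(1-g)/(1-h)$ with probability $g^n$. Then $H(x_k)=h^k(1-g)/(1-h)$ for all $k\le n$. For $k<n$ and $y<\omega K^k$,
$$I(y)\ge H(x_k)-g^ky>\lambda H(x_{k+1}),$$
and hence $\psi(y)\le x_k$.

Let $v=a^k$ on $(x_{k-1},x_k]$ for $k<n$, where $x_{-1}=0$, and let $v=a^n$ beyond $x_{n-1}$. Since $1/K\le\omega\le1$, every $k<n$ satisfies
$$\int_0^{x_k}v(\psi(y))\,dy\ge a^{k+1}K^k+\sum_{j=0}^k(a^j-a^{j+1})\,\omega K^j=r^{-k}\Big(a+(1-a)\,\omega\,\frac{1-r^{k+1}}{1-r}\Big).$$
Divide both sides of (1) by $n(1-g)$ and let $n\to\infty$. The left side has lower limit at least the left side of (4), while the right side tends to $\lambda$. Thus (1) fails for large $n$, and Theorem 4 applies. ∎

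### 3.2. Affine cost functions

For affine costs, it is nearly optimal in the worst case to act as if half of the traffic had already arrived.

**Theorem 6.** *We have $1.12<\gamma_1\le1+\mathrm e^{-2}$. With one O-D pair and affine costs, the strategy $\mathbf p(y)=\mathbf p^*(2y)$ satisfies $C(\mathbf f(x))\le(1+\mathrm e^{-2})\,C^*(x)$ for all $x>0$.*

*Proof.* For the lower bound, apply Lemma 5 with $a=0.63$, $r=0.3$ and $\lambda=1.12$. Then $\omega>0.8$, and the left side of (4) exceeds $1.1204$.

For the upper bound, let $\lambda=1+\mathrm e^{-2}$, write $v=v^*$, and choose units so that $x=1$. The function $A(y)=C^*(y)/y$ is the minimum of the affine functions $b^*(z)+v(z)^2y$ over $z>0$, attained at $z=y$. It is therefore concave with supergradient $v(y)^2$, and
$$A(y)=A_0+\int_0^yv^2,\qquad b^*(y)=A(y)-yv(y)^2,$$
for some $A_0\ge0$. By Lemma 2(b),
$$C(\mathbf f(1))\le\frac14\Big(\int_0^2v\Big)^2+A_0+\int_0^2(1-y)v(y)^2dy.$$
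Since $C^*(1)=A_0+\int_0^1v^2$, it suffices to prove
$$\Big(\int_0^2v\Big)^2\le4\int_0^2wv^2,\qquad\text{where }w(y)=y-1+\lambda\mathbf 1_{y\le1}.$$

We flatten the weight, as in the level-function technique of Halperin (1953). Let $\tilde w=\lambda/2$ on $[1-\lambda/2,\,1+\lambda/2]$, and $\tilde w=w$ elsewhere. The difference $w-\tilde w$ is antisymmetric about $1$ and nonnegative to the left of $1$. Since $v$ is nonincreasing, $\int_0^2wv^2\ge\int_0^2\tilde wv^2$. Moreover, $\tilde w>0$ and
$$\int_0^2\frac{dy}{\tilde w(y)}=\ln\frac{\lambda/2}{\lambda-1}+2+\ln\frac2\lambda=4.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### 3.3. Polynomial cost functions and positive-valued distributions

For large $m$, we match Lemma 5 with a strategy that does not use the distribution.

**Lemma 7.** *There are finite numbers $\Lambda_m\le(1+o(1))\,2^q/(\mathrm eq)$ with the following property. Given finitely many available pairs $(v_k,b_k)$ with positive entries, some sequential strategy satisfies*
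$$C(\mathbf f(x))\le\Lambda_m\big((v_kx)^q+b_kx\big)\qquad\text{for all }k\text{ and all }x>0.$$

*Proof.* Define $\sigma\in(0,1)$ by $\sigma^{-m}=q^2(q/m)^m$. Then $\sigma^{-m}\le\mathrm eq^2$ and $\sigma^{-m}\sim\mathrm eq^2$. All pairs in $\mathcal A=\bigcup_k\{(v,b_k):v\ge v_k\}$ are available. For $y>0$, let
$$W(y)=\min_{(v,b)\in\mathcal A}\big\{vy+\sigma(b/v)^{1/m}\big\}.$$
At position $y$, the strategy uses a vector that supports a minimizer $(u(y),\beta(y))$.

The function $W$ is concave and increasing, with $W(0+)=0$ and supergradient $u(y)$. Thus $u$ is nonincreasing and $W(x)=\int_0^xu$. By the definition of $W$ and Lemma 2(b),
$$\beta(y)=\sigma^{-m}u(y)\big(W(y)-yu(y)\big)^m,\qquad C(\mathbf f(x))\le F(x):=W(x)^q+\int_0^x\beta.\tag{5}$$

Fix $k$ and let $z=(b_k/v_k)^{1/m}$. Measure $v$, $b$, $y$, $W$ and cost in units of $v_k$, $b_k$, $z/v_k$, $z$ and $z^q$, respectively. The construction is unchanged, so we may assume $(v_k,b_k)=(1,1)$. We must bound $F(x)/(x^q+x)$.

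*Step 1: a bound for all $x$.* Comparison with the pairs $(v,1)$, $v\ge1$, gives
$$W(y)\le y+\sigma,\qquad\text{and}\qquad\beta(y)\le1\ \text{ whenever }u(y)\ge1.\tag{6}$$
By (5) and (6), $\beta(y)\le\mathrm eq^2(1+y)^m$ for all $y$.

If $y\le1/m$, the choice $v=(my)^{-m/q}$ gives $W(y)\le(q/m)(my)^{1/q}$, so $W(y)^q\le\mathrm eqy$. If $y\ge1/m$, then (6) gives $W(y)^q\le qy(1+y)^m$. Consequently,
$$\frac{F(x)}{x^q+x}\le2\mathrm eq^2\,\frac{(1+x)^m}{1+x^m}\le2\mathrm eq^2\big(1+\mathrm e^{-|\ln x|}\big)^m.$$
This shows that $\Lambda_m$ can be taken finite. It also shows that the ratio is $O(2^q/q^3)$ when $|\ln x|\ge10(\ln q)/q$.

*Step 2: the range $|\ln x|\le10(\ln q)/q$.* Let $q$ be large and put $\eta=q^{-1/2}$. All estimates below are uniform in $x$ and $\mathcal A$. Choose $y_1\in[1/2,x]$ such that $u\ge\eta$ on $(1/2,y_1)$ and $u\le\eta$ on $(y_1,x)$.

On $(0,1/2)$, we have $\beta\le\mathrm eq^2(3/2)^m$. On $(1/2,y_1)$, (5) and (6) give $\beta\le\mathrm eq^2(x+1-\eta/2)^m$. Therefore $\int_0^{y_1}\beta=o(2^q/q)$.

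Maximizing the expression for $\beta$ in (5) over $u$ gives $\beta(y)\le qW(y)^q/y$. With $\Delta=x-y_1$, we also have
$$W(x)\le y_1+\sigma+\eta\Delta=x+\sigma-(1-\eta)\Delta.$$
Put $t=q(1-\eta)\Delta/(x+\sigma)$. Then
$$F(x)\le(x+\sigma)^q\,\mathrm e^{-t}\Big(1+\frac{q\Delta}{y_1}\Big)+o(2^q/q).$$
If $\Delta>\eta$, the factor $\mathrm e^{-t}(1+q\Delta/y_1)$ is $o(1)$. If $\Delta\le\eta$, then $q\Delta/y_1=(2+o(1))t$, and the factor is at most $(1+o(1))\max_{t\ge0}\mathrm e^{-t}(1+2t)=(2+o(1))/\sqrt{\mathrm e}$.

Since $\ln(x/\sigma)=O((\ln q)/q)$,
$$(x+\sigma)^q=2^q(x\sigma)^{q/2}\cosh^q\!\big(\tfrac12\ln(x/\sigma)\big)=(1+o(1))\frac{2^qx^{q/2}}{\sqrt{\mathrm e}\,q}.$$
Finally, $x^q+x\ge2x^{(q+1)/2}=(2+o(1))x^{q/2}$ and $x^q+x\ge1/2$. Together these estimates give $F(x)/(x^q+x)\le(1+o(1))\,2^q/(\mathrm eq)$. ∎

**Theorem 8.** *As $m\to\infty$,*
$$\gamma_m=(1+o(1))\,\frac{2^{m+1}}{\mathrm e\,m}.$$
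*The lower bound holds for finitely supported demands. Every network with one O-D pair and costs in $\mathcal C_m$ has a strategy with $C(\mathbf f(x))\le\Lambda_mC^*(x)$ for all $x>0$.*

*Proof.* Enumerate the positive rationals as $x_1,x_2,\dots$. Apply Lemma 7 to the pairs $(v^*(x_k)+1/n,\ b^*(x_k)+1/n)$, $k\le n$, and let $\mathbf f_n$ be the resulting flow. The coordinates of $\mathbf f_n(x)$ are nondecreasing and $1$-Lipschitz, and they sum to $x$. By the Arzelà–Ascoli theorem, a subsequence converges to some $\mathbf f$ with the same properties, whose derivative is a sequential strategy. The inequality $C(\mathbf f(x))\le\Lambda_mC^*(x)$ holds for rational $x$, and by continuity for all $x$. Hence $\gamma_m\le\Lambda_m$.

For the lower bound, fix $\chi\in(0,1)$ and, for large $q$, take
$$\lambda=\frac{\chi\,2^q}{\mathrm eq},\qquad a=\frac2q,\qquad r=\tfrac12\mathrm e^{-\delta},\qquad\delta=\frac1m\ln\frac{\chi q}{\mathrm e}.$$
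Then $h=1/(q\lambda)$ and $\omega=1-1/q+o(1/q)\ge ar$. Since $2(1-r)=\mathrm e^{\delta+O(\delta^2)}$,
$$(1-r)^{-q}=(1+o(1))\frac{2^q\,\mathrm e}{\chi q},\qquad a(1-r)+(1-a)\omega=1-\frac2q+o(1/q).$$
The left side of (4) is therefore $(1+o(1))\lambda/\chi^2$, which exceeds $\lambda$ for large $q$. Lemma 5 gives $\gamma_m>\lambda$, and $\chi$ can be taken arbitrarily close to $1$. ∎

Lemma 5 also gives explicit bounds for the degrees used in practice. Table 1 lists them, with the deterministic PoA $(1-mq^{-q/m})^{-1}$ for comparison. In every row, $\omega>0.8>ar$.

| Degree | $a$ | $r$ | Lower bound $\lambda$ on $\gamma_m$ | Left side of (4) | Deterministic PoA |
|---|---|---|---|---|---|
| $m=1$ | 0.63 | 0.30 | 1.12 | 1.1205 | 1.333 |
| $m=2$ | 0.47 | 0.32 | 1.44 | 1.4485 | 1.626 |
| $m=3$ | 0.38 | 0.34 | 2.04 | 2.0436 | 1.896 |
| $m=4$ | 0.33 | 0.36 | 3.09 | 3.0999 | 2.151 |

*Table 1: Lower bounds on the PoI for small degrees.*

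### 3.4. Polynomial cost functions and normal or log-normal distributions

The demands in Theorem 8 depend on $m$. We now fix the distribution. Up to a logarithmic factor, (1) can then be tested on a single function. Let
$$M(x)=\mathbb E[D^q\mathbf 1_{D\le x}],\qquad u(y)=M(\psi_\lambda(y))^{-1/q},\qquad Z(x)=\int_0^xu,\qquad R(\lambda)=\mathbb E[Z(D)^q].$$

**Lemma 9.** *Let $\lambda\ge2$. If $R(\lambda)\le\lambda$, then $\gamma_m(D)\le\lambda$. If $R(\lambda)>\lambda\big(1+\ln(2^q\theta^{(q)})\big)$, then $\gamma_m(D)>\lambda$.*

*Proof.* We have $\mathbb E[D\mathbf 1_{D>\psi(0)}]\le d/2$, so $M(\psi(0))\ge(d/2)^q$ by Jensen's inequality. Every nonincreasing $v$ satisfies $v(x)^qM(x)\le\mathbb E[(Dv(D))^q]$. Hence $R(\lambda)\le\lambda$ implies (1).

Next take $v(x)=M(\max\{x,\psi(0)\})^{-1/q}$. The left side of (1) is $R(\lambda)$, while
$$\mathbb E[(Dv(D))^q]=1+\int_{(\psi(0),\infty)}\frac{dM}{M}\le1+\ln\frac{\mathbb E[D^q]}{(d/2)^q}.$$
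Both statements now follow from Theorem 4. ∎

For the two families below, $\ln\theta^{(q)}=O(q^2)$. It therefore suffices to fix $\rho>1$, set $\lambda=\rho^q$, and compare $\lim_{q\to\infty}R(\lambda)^{1/q}$ with $\rho$.

Let $\nu(x)=\mathrm e^{x^2/2}/x$ for $0<x\le1$, and $\nu(x)=\sqrt{\mathrm e}$ for $x\ge1$. Define
$$J(\rho)=\max_{x\ge0}\ \mathrm e^{-x^2/2}\int_0^x\nu\big(\sqrt{y^2+2\ln\rho}\,\big)\,dy.$$
This function is continuous and nonincreasing, tends to infinity as $\rho\downarrow1$, and equals $1$ for $\rho\ge\sqrt{\mathrm e}$. Thus $J(\rho)=\rho$ has a unique solution $\rho_0\in(1,\sqrt{\mathrm e})$. Numerically, $\rho_0\approx1.14$.

**Theorem 10.** *Let $D$ be a normal random variable with positive variance, conditioned to be positive. Then $\gamma_m(D)^{1/m}\to\rho_0$ as $m\to\infty$.*

*Proof.* Let $s^2$ be the variance before conditioning, and replace $D$ by $D/(s\sqrt q)$. The $q$-th root of its density converges to $\mathrm e^{-x^2/2}$ uniformly on bounded subsets of $(0,\infty)$, and is uniformly $O(\mathrm e^{-x^2/4})$. Laplace's method gives, for $x>0$ and $y\ge0$,
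$$H(x)^{1/q}\to\mathrm e^{-x^2/2},\qquad I(y)^{1/q}\to\mathrm e^{-y^2/2},\qquad M(x)^{-1/q}\to\nu(x).$$
These functions are monotone and their limits are continuous, so the convergence is locally uniform.

It follows that $\psi(y)\to\sqrt{y^2+2\ln\rho}$ and $u(y)\to\nu(\sqrt{y^2+2\ln\rho})$, with $u\le u(0)=O(1)$. Hence $Z$ converges locally uniformly to the integral in the definition of $J$, and $Z(x)=O(x)$ uniformly. A second application of Laplace's method gives $R(\lambda)^{1/q}\to J(\rho)$. Lemma 9 completes the proof. ∎

**Theorem 11.** *Let $D$ be log-normal with positive variance. Then $\gamma_m(D)^{1/m}\to\mathrm e^{1/\mathrm e}$ as $m\to\infty$.*

*Proof.* By scaling, assume $\ln D\sim N(0,s^2)$. Fix $\rho\in(1,\mathrm e)$ and put $\kappa=qs^2$. We show that
$$R(\lambda)^{1/q}\to\frac{\rho}{\mathrm e\ln\rho}.\tag{7}$$
This limit exceeds $\rho$ if $\rho<\mathrm e^{1/\mathrm e}$ and is less than $\rho$ if $\rho>\mathrm e^{1/\mathrm e}$, so Lemma 9 then gives the theorem.

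With $\Phi$ the standard normal distribution function,
$$H(\mathrm e^t)=\mathrm e^{s^2/2}\,\Phi(s-t/s),\qquad M(\mathrm e^t)=\mathrm e^{q\kappa/2}\,\Phi\big((t-\kappa)/s\big),$$
and $(1-\mathrm e^{-1/q})H(\mathrm e^{t+1/q})\le I(\mathrm e^t)\le H(\mathrm e^t)$. Recall that $\ln\Phi(-z)=-z^2/2+O(\ln(2+z))$ for $z\ge0$. Hence both $\ln H(\mathrm e^t)$ and $\ln I(\mathrm e^t)$ equal $t-t^2/(2s^2)+O(\ln q)$ for $0\le t\le3\kappa$.

For $0\le t\le2\kappa$, write $\psi(\mathrm e^t)=\mathrm e^{t+\Delta(t)}$. The equation $\lambda H(\psi(y))=I(y)$ gives $0\le\Delta(t)=O(\sqrt q)$ and, uniformly in $t$,
$$\frac{(t+\Delta(t))^2-t^2}{2\kappa}=\ln\rho+o(1).\tag{8}$$
Also, uniformly for $t\ge0$,
$$M(\mathrm e^t)^{-1/q}=\exp\Big(-\frac\kappa2+\frac{((\kappa-t)^+)^2}{2\kappa}+o(1)\Big).\tag{9}$$
Combining (8) and (9), we obtain
$$\mathrm e^tu(\mathrm e^t)\le(\rho+o(1))\exp\Big(\frac{t^2}{2\kappa}-\Delta(t)\Big),\qquad0\le t\le2\kappa,\tag{10}$$
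with equality when $t+\Delta(t)\le\kappa$. Moreover $u(0)\to0$, because $\psi(0)\to\infty$ and $M(x)^{1/q}\to x$ for each fixed $x$.

Put $Y(T)=Z(\mathrm e^T)\,\mathrm e^{-T^2/(2\kappa)}$. Then
$$R(\lambda)=\frac1{s\sqrt{2\pi}}\int_{-\infty}^\infty Y(T)^q\,dT,\qquad Z(\mathrm e^T)=Z(1)+\int_0^T\mathrm e^tu(\mathrm e^t)\,dt,$$
where $Z(1)\le u(0)=o(1)$. We split the first integral into three ranges, using a small fixed $\varepsilon>0$ with $\varepsilon<\ln\rho<1-\varepsilon$.

*Range $T\ge2\kappa$.* By (9) and $\psi(y)\ge y$, every $x\ge\mathrm e^{2\kappa}$ satisfies
$$Z(x)\le\mathrm e^\kappa u(0)+x\,\mathrm e^{-\kappa/2+o(1)}=x\,\mathrm e^{-\kappa/2+o(1)}.$$
Since $\mathbb E[D^q]=\mathrm e^{q\kappa/2}$, this range contributes at most $\mathrm e^{o(q)}$.

*Range $T\le\varepsilon\kappa$.* For $T\le0$, we have $Y(T)\le u(0)\mathrm e^T$. For $T>0$, let $\xi=\min\{\sqrt\kappa,\kappa/T\}$, which is at least $1/\varepsilon$ for large $q$. By (8), $\Delta\ge c\,\xi$ on $[0,T]$, where $c>0$ depends only on $\rho$. Also,
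$$\int_0^T\mathrm e^{(t^2-T^2)/(2\kappa)}dt\le\min\{T,2\kappa/T\}\le2\xi.$$
Thus (10) gives $Y(T)\le o(1)+3\rho\,\xi\mathrm e^{-c\xi}$, which is at most $1$ if $\varepsilon$ is small enough and $q$ is large. This range contributes $O(\kappa)$.

*Range $T=\alpha\kappa$ with $\varepsilon\le\alpha\le2$.* The integral $\int_0^T\mathrm e^{(t^2-T^2)/(2\kappa)}dt$ tends uniformly to $1/\alpha$, and all but $o(1)$ of it comes from $[T-\sqrt\kappa,T]$. On that interval, (8) gives $\Delta(t)=(\ln\rho)/\alpha+o(1)$. By (10),
$$Y(\alpha\kappa)\le\frac{\rho^{1-1/\alpha}}{\alpha}+o(1)$$
uniformly, with equality for $\alpha\le1-\varepsilon$. The main term is largest at $\alpha=\ln\rho$, where it equals $\rho/(\mathrm e\ln\rho)>1$. This range therefore dominates, and (7) follows. ∎

## 4. Discussion

For one O-D pair, our results delimit how far the benchmark of Wang et al. can be improved. By Proposition 1, fixed probabilities can lose the factor $\theta^{(m+1)}$, which is unbounded even for affine costs. Counting arrivals replaces this factor by a constant that does not depend on the demand. Theorem 8 shows that the constant cannot be reduced below $(1-o(1))\,2^{m+1}/(\mathrm em)$. The same lower bound applies to tolls, signals and any other mechanism whose assignments are irrevocable and reflect nothing about $D$ beyond the traffic already seen.

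The lower bounds also compare information with control. Suppose that selfish travelers learn $D$ before departure and form a Wardrop equilibrium. Their expected cost is at most $(1-mq^{-q/m})^{-1}T_{\rm hind}$ (Roughgarden, 2003). By Table 1, there is a quartic instance in which every sequential strategy costs at least $43\%$ more than this selfish outcome. By Theorems 10 and 11, the corresponding factor over networks grows exponentially in $m$, even for a fixed positive-conditioned normal or log-normal demand.

The limits in Theorems 10 and 11 do not depend on the variance, but the order of limits matters. For fixed $m$, Proposition 1 gives $\gamma_m(D)\le\theta^{(m+1)}$, which tends to $1$ in both families as the coefficient of variation vanishes.

Finally, topology plays a different role here than for the deterministic PoA, where two links give the worst case. On parallel links, sequential routing loses nothing (Harks et al., 2009). Our lower bounds rely on paths that share the same congestible links and use them with different intensities.

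## 5. Conclusions

For one O-D pair and polynomial costs with nonnegative coefficients, we have characterized the worst-case price of irrevocability for each positive demand with a finite $(m+1)$-th moment. We have found its sharp asymptotics over all such demands, and its exponential growth rates for positive-conditioned normal and for log-normal demands.

Three questions remain. First, we have no closed form for $\gamma_m$ at a fixed degree, although Theorem 6 determines $\gamma_1$ to within $0.016$. Second, our lower bounds carry over to models with several O-D pairs, but our upper bounds are proved only for one. Third, the networks of Lemma 3 are large, and the dependence of the PoI on the number of links is open.
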